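# Sublinear-Time Parallel Assignment with Floating-Point and Lexicographic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The known sublinear-time parallel algorithms for the assignment problem require weights of limited magnitude. We show that limited *precision* is enough. If the weights are floating-point numbers with $s$-bit mantissas and arbitrary exponents, an exact minimum-weight perfect matching of an $n$-node bipartite graph can be found deterministically in $\tilde O(n^{59/60}s^{17/60})$ time with polynomially many processors. We also optimize any number of criteria lexicographically in $\tilde O(n^{134/135}C^{58/135})$ time, if each criterion has integer weights in $[-C,C]$. These bounds are sublinear when $s$ and $C$ are at most a small power of $n$.

As a consequence, we obtain sublinear-time algorithms for rank-maximal matching and for zero-one minimum-cost flows with such costs; for flows, time is measured against the number of arcs. For unrestricted integer weights the method does not give sublinear time, but it solves the assignment problem in $\tilde O(n^{59/60})$ space.

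**Keywords:** Assignment problem, network flow, parallel algorithms, large weights.

## 1 Introduction

Goldberg, Plotkin, and Vaidya [GPV88] gave the first deterministic sublinear-time parallel algorithm for the assignment problem. It runs in $\tilde O(n^{2/3}L)$ time on $L$-bit weights. The dependence on $n$ is now much better understood. For polynomially bounded weights the problem is in RNC [KUW86, MVV87], and it can be solved in $\tilde O(\sqrt n)$ time with little work [BGJV25]. Bipartite matching itself is in NC [CGG+26].

The dependence on the weights has been harder to remove. A scaling algorithm needs one phase for every $O(\log n)$ bits, however fast a phase may be. When the weights span $n$ orders of magnitude, the best general bound we know is the $\tilde O(n)$ time of the Hungarian method with parallel shortest paths. This is so even if every weight is a power of two. That special case contains lexicographically first maximal matching, which is complete for the comparator circuit class CC [MS92, CFL14], so it is not in NC unless CC $\subseteq$ NC. For the related stable matching problem, time proportional to the square root of the input size is attainable [FMP00], but on dense instances this is again linear in $n$.

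In this paper we obtain sublinear time for weights of arbitrary magnitude and limited precision. The algorithm finds node prices by binary search, at all scales at once. The main observation is that the search space is small: if the supplies are perturbed slightly, then the price of almost every node meets or passes a value that differs from a known number by a sum of *few* edge weights. The search can therefore run over an ordered list of such sums, whose length hardly depends on the size of the weights.

Several ingredients are borrowed. The division into two stages and the inner push/relabel loop follow [GPV88], with uneven price steps as in the auction of [CK81]. The reweighting of candidate prices is in the style of Clarkson [Cla95]. We use the halving and Winnow algorithms of online learning [Lit88], Tardos's idea of dropping edges of large reduced cost [Tar85], and the graph decomposition of [RG20].

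We use the following notation. The input is a bipartite graph $G=(S,T,E)$ with $n$ nodes and $m$ edges that has a perfect matching. An edge is written $(u,v)$ with $u\in S$ and $v\in T$. Its weight $c(u,v)$ is an integer of at most $L$ bits. The subgraph induced by a node set $A$ is $G[A]$. A matching *misses* the nodes that it does not cover.

The model of computation is the deterministic CRCW PRAM, with a number of processors polynomial in $n$ and $L$. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $L$. Arithmetic, sorting, shortest paths, and maximal matching [IS86] take $\tilde O(1)$ time. A maximum bipartite matching takes $\tilde O(n^{2/3})$ time [GPV88].

We consider the following problems.

**Floating-point assignment** The weights are *$s$-sparse* if each is a sum of at most $s$ terms $\pm2^j$. Floating-point numbers with $s$-bit mantissas have this form. We find a minimum-weight perfect matching for $s$-sparse weights in $\tilde O(n^{59/60}s^{17/60})$ time. The case $s=1$ includes rank-maximal matching [IKM+06] with any number of ranks.

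**Lexicographic assignment** Given functions $c_1,\dots,c_D$ from $E$ to the integers in $[-C,C]$, find a perfect matching that minimizes $c_1$, subject to this minimizes $c_2$, and so on. We solve this problem in $\tilde O(n^{134/135}C^{58/135})$ time. The number of criteria affects only the logarithmic factors.

**Zero-one minimum-cost flows** Both bounds hold for networks with unit capacities and costs of the corresponding kind, with $n$ replaced by the number of arcs.

**Arbitrary weights in sublinear space** For unrestricted integer weights, we solve the assignment problem in $\tilde O(n^{59/60})$ bits of work space. Simulating the parallel Hungarian method gives $\tilde O(n)$.

The exponents are close to one, and we have not tried to optimize them or the processor count. We do not obtain sublinear time with polynomially many processors for unrestricted weights. That question remains open.

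Section 2 constructs the lists of short sums; it is the only place where the weights are restricted. Section 3 implements one step of the binary search. Section 4 gives the assignment algorithm, and Section 5 derives the remaining results.

## 2 Dictionaries of Short Sums

A *sum of order $h$* is a number $\sum_e z(e)c(e)$, where $z$ is an integer vector with $\sum_e|z(e)|\le h$. A *dictionary* of order $h$ and *length* $b$ is a nondecreasing function $\varphi$ from $\{0,\dots,2^b-1\}$ to integers of $O(L+\log n)$ bits. Its range must contain every sum of order $h$, and it must be computable in $\tilde O(b)$ time. Only sums along simple paths will be needed, so an order larger than $n$ is always replaced by $n$.

The obvious dictionary is the sorted list of all the sums. It has length $O(h\log n)$, but we do not know how to evaluate it with polynomially many processors. A dictionary may contain other numbers as well, however, and this freedom lets us build one from a prediction algorithm.

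Consider sequences of $D$ digits taken from a set of $R$ consecutive integers, where $D$ and $R$ are polynomial in $n$ and $L$. A *predictor* guesses each digit from its position and from an internal state, and is then told the correct digit. It changes its state only after a mistake. Guesses and state changes must take $\tilde O(1)$ time.

**Lemma 2.1** *Given a predictor and an integer $r$, let $b=r\lceil\log(DR+1)\rceil$. There is a lexicographically nondecreasing map from $\{0,\dots,2^b-1\}$ to digit sequences, computable in $\tilde O(r)$ time, whose range contains every sequence on which the predictor makes at most $r$ mistakes.*

*Proof:* Suppose that a prefix has been fixed, and compute in parallel the guesses of the current state for all later positions. List the possibilities for the next mistake in the following order:

1. digits smaller than the guess, by increasing position and then increasing digit;
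2. no further mistake;
3. digits larger than the guess, by decreasing position and then increasing digit.

The list has at most $DR+1$ entries. Every sequence consistent with an entry precedes every sequence consistent with a later entry.

Read the argument as $r$ symbols, most significant first. Each symbol selects an entry of the current list, and thereby extends the prefix and updates the state. If it selects "no further mistake," or if the symbols are exhausted, complete the sequence with the guesses and stop. If it points past the end of the list, complete the sequence with the largest digit and stop. This map has the required properties. ∎

**Lemma 2.2** *For $s$-sparse weights there is a dictionary of order $h$ and length $\tilde O(sh)$.*

*Proof:* A sum of order $h$ consists of at most $sh$ terms $\pm2^j$. Choose $D$ so that $2^{D-1}$ exceeds the total magnitude of any $sh$ such terms. Start from $2^{D-1}$ and add the terms one at a time. Each addition complements one contiguous block of the $D$ bits, so it creates at most two new places where adjacent bits differ. Hence the predictor that guesses 1 first, and afterwards repeats the preceding bit, makes at most $2sh+1$ mistakes on the result. Apply Lemma 2.1 and subtract $2^{D-1}$. ∎

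A lexicographic instance is equivalent to the instance with weights $c=\sum_jQ^{D-j}c_j$, where $Q=4nC$.

**Lemma 2.3** *For these weights there is a dictionary of order $h$ and length $\tilde O(C^2h^2)$.*

*Proof:* The sum defined by $z$ equals $\sum_jQ^{D-j}a_j$, where $a_j=\sum_ez(e)c_j(e)\in[-hC,hC]$. For digits in this range, numerical and lexicographic order agree. It is therefore enough to predict the $a_j$, which we do by Winnow.

Index the $2m+1$ vectors $0$ and $\pm\mathbf 1_e$ by $i$. Let $x_i\in[-1,1]$ be the inner product of the $i$-th vector with $c_j/C$. Write $z/h$ as a convex combination of these vectors, with coefficients $\pi_i$. Then $a_j=hC\sum_i\pi_ix_i$.

The state is a distribution $\hat\pi$, initially uniform, and the guess is an integer nearest to $hC\sum_i\hat\pi_ix_i$. Put $\lambda=1/(4hC)$. After a mistake, let $\eta=1$ if the guess was too low and $\eta=-1$ otherwise, multiply each $\hat\pi_i$ by $1+\lambda\eta x_i$, and normalize.

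A mistake implies $\eta\sum_i(\pi_i-\hat\pi_i)x_i\ge2\lambda$. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, the update decreases $\sum_i\pi_i\ln(\pi_i/\hat\pi_i)$ by at least $\lambda^2$. This quantity is nonnegative and starts at no more than $\ln(2m+1)$. Thus there are $O(C^2h^2\log n)$ mistakes, and Lemma 2.1 applies. ∎

From now on we assume only that dictionaries of every order $h$ are available, and we denote their length by $b(h)$.

## 3 Binary Search for Prices

In this section each node has an interval that should contain its price. We show how to cut all the intervals at prescribed points, keeping one side of each, so that they still contain prices that are correct at almost all nodes. Throughout the section, $A$ is a set of $k$ nodes such that $G[A]$ has a perfect matching, and we work in $G[A]$.

### 3.1 Boxes and Equilibria

Given prices $p$, the *reduced cost* of an edge is
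$$c_p(u,v)=c(u,v)-p(u)+p(v).$$
The prices are *feasible* if no reduced cost is negative. An edge is *tight* if its reduced cost is zero.

A *pseudoflow* is a nonnegative function $f$ on the edges, which we regard as directed from $S$ to $T$. Let $f(v)$ be the total flow on the edges at $v$. The *excess* $e_f(v)$ is $1-f(v)$ for $v\in S$ and $f(v)-1$ for $v\in T$. The excesses sum to zero.

A *box* $B$ assigns to each node an interval $B(v)=[\alpha(v),\beta(v)]$ with integer endpoints. Let $\operatorname{Sgn}(t)$ be $\{-1\}$, $[-1,1]$, or $\{1\}$ according as $t$ is negative, zero, or positive. Define
$$W_v(t)=\tfrac14\operatorname{Sgn}(t-\alpha(v))+\tfrac14\operatorname{Sgn}(t-\beta(v)).$$
Thus $0\in W_v(t)$ for $t\in B(v)$, and outside $B(v)$ the value is $\pm1/2$.

A *state* is a triple $(p,f,g)$ in which $p$ is feasible, $f$ is a pseudoflow on the tight edges, and $g(v)\in W_v(p(v))$ for all $v$. Its *error* is
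$$\sum_v\bigl(|g(v)|+|e_f(v)-g(v)|\bigr).$$
The *defect* $\operatorname{def}(B)$ is the smallest error of a state. The next lemma explains this definition.

**Lemma 3.1** *If a state $(p,f,g)$ has error $d$, then some matching of tight edges misses at most $7d$ nodes and covers only nodes with $p(v)\in B(v)$.*

*Proof:* We have $\sum_v|e_f(v)|\le d$. Removing at most $d$ units of flow makes $f(v)\le1$ everywhere and leaves $\sum_vf(v)\ge k-3d$. By integrality of the bipartite matching polytope, some matching of tight edges misses at most $3d$ nodes. At most $2d$ nodes have prices outside their intervals. Delete their matching edges. ∎

We shall change the box many times, so it matters that the coefficient of $\operatorname{def}(B)$ in the following lemma is exactly one.

**Lemma 3.2** *Let $(p',f',g')$ be a state with $\sum_v|e_{f'}(v)-g'(v)|\le R$. Then some state with prices $p'$ has error at most $\operatorname{def}(B)+2R$.*

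*Proof:* Let $(p,f,g)$ be a state of smallest error, and put $r=e_f-g$ and $r'=e_{f'}-g'$. Add a node $z$, and join each $v$ to $z$ by a *wall arc* carrying $g'(v)-g(v)$ and an *extra arc* carrying $r'(v)-r(v)$. Together with $f'-f$ on the edges, these values form a circulation. Reverse the arcs with negative values and decompose the circulation into simple cycles.

Let $\Delta=p'-p$, with $\Delta(z)=0$. Then $\Delta$ does not increase along an edge or wall arc of any cycle. For an edge this holds because $f$ and $f'$ use only tight edges of feasible prices. For a wall arc it holds because $W_v$ is monotone.

Hence $\Delta$ is constant on a cycle that has no extra arc. The edges of such a cycle are tight for both $p$ and $p'$, and $p(v)=p'(v)$ at its wall arcs. Subtracting all these cycles from $(f',g')$ therefore gives a state $(p',f'',g'')$ with $e_{f''}-g''=r'$.

Each remaining cycle has an extra arc and at most one wall arc, so $\sum|g''-g|\le\sum|r'-r|$. The error of the new state is thus at most $\sum|g|+\sum|r|+2\sum|r'|$. ∎

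The algorithm will know prices only approximately. An *interval labeling* assigns to each node a closed interval $I(v)=[I^-(v),I^+(v)]$, possibly unbounded. It is *compatible* with $f$ if every edge $(u,v)$ satisfies
$$I^-(u)-I^+(v)\le c(u,v),\qquad\text{and}\qquad I^+(u)-I^-(v)\ge c(u,v)\ \text{ whenever } f(u,v)>0.$$
Feasible prices, viewed as one-point intervals, are compatible with every pseudoflow on their tight edges. They remain so when a constant is added to all of them.

**Lemma 3.3** *Let $I$ be compatible with $f$ and $J$ with $f'$, where $f(v),f'(v)\le2$ for all $v$. Let $U=\{v:I^-(v)>J^+(v)\}$ and $Z=\{v\notin U:I^+(v)>J^-(v)\}$. Then*
$$\sum_{v\in U}\bigl(e_f(v)-e_{f'}(v)\bigr)\le2|Z|.$$

*Proof:* The sum is at most the flow entering $U$ under $f$ plus the flow leaving $U$ under $f'$. If $u\in U$ and $v\notin U\cup Z$, then $J^+(u)-J^-(v)<I^-(u)-I^+(v)\le c(u,v)$, so $f'(u,v)=0$. In the same way, $f(u,v)=0$ if $v\in U$ and $u\notin U\cup Z$. Only edges between $U$ and $Z$ remain, and each node of $Z$ contributes at most 2. ∎

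Now let an integer *query* $q(v)\in B(v)$ be given for each node. Let $\gamma\le1/4$ be a power of two, and define
$$\Phi_v(t)=W_v(t)+\gamma\operatorname{Sgn}(t-q(v)).$$
We call $\alpha(v)$, $\beta(v)$, and $q(v)$ the *thresholds* of $v$. All values in $\Phi_v(t)$ are at least $\gamma$ if $t>q(v)$, and at most $-\gamma$ if $t<q(v)$.

For $0\le\theta\le\gamma$, a *$\theta$-equilibrium* consists of feasible integer prices $p$ and a pseudoflow $f$ on the tight edges such that
$$e_f(v)+\theta\in\Phi_v(p(v))\quad\text{for all }v.$$
In particular $f(v)\le2$.

Equilibria exist. To see this, add a node $z$, and join each $v$ to $z$ by three arcs whose costs are the thresholds of $v$ and whose flows range over $[-\frac14,\frac14]$, $[-\frac14,\frac14]$, and $[-\gamma,\gamma]$. Give supply $1+\theta$ to each node of $S$, supply $-1+\theta$ to each node of $T$, and supply $-\theta k$ to $z$. This minimum-cost flow problem is feasible because $G[A]$ has a perfect matching. An optimal flow and optimal integer prices with $p(z)=0$ form an equilibrium.

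Fix $\xi=\gamma^2/240$ and $\ell=\xi^{-3}$. A *short value* is a threshold of some node plus a sum of order $\ell$. The next lemma is the observation mentioned in the introduction.

**Lemma 3.4** *Let $(p,f)$ be a $\theta$-equilibrium and $(p',f')$ a $(\theta+\xi^2)$-equilibrium. Then $p\le p'$, and for all but $2\xi k$ nodes $v$ the interval $[p(v),p'(v)]$ contains a short value.*

*Proof:* If $p(v)>p'(v)$, then $e_f(v)-e_{f'}(v)\ge\xi^2$ because $\Phi_v$ is monotone. Lemma 3.3, in which $Z$ is now empty, shows that there is no such node.

Call $v$ *grounded* if one of its own thresholds lies in $[p(v),p'(v)]$. At every other node $\Phi_v$ has the same single value for both prices, so $f'-f$ has net outflow $\xi^2$ there. Orient the edges by the sign of $f'-f$ and decompose it into simple paths and cycles. Each ungrounded node is the origin of paths of total value $\xi^2$, and these paths end at grounded nodes. Since $\sum_e|f'(e)-f(e)|\le2k$, all but $2k/(\xi^2\ell)=2\xi k$ nodes can reach a grounded node along at most $\ell$ oriented edges.

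Let an edge $e$ be oriented from $x$ to $x'$. If $x\in S$, then $e$ is tight for $p'$, and we put $a=c(e)$. If $x\in T$, then $e$ is tight for $p$, and we put $a=-c(e)$. In both cases
$$p(x)\le p(x')+a\qquad\text{and}\qquad p'(x)\ge p'(x')+a.$$
Add these inequalities along the path, and use the threshold at its last node. ∎

### 3.2 Pushing and Relabeling on Ladders

A *ladder* for $v$ is an increasing sequence of at most $K=2/\xi$ numbers, called *rungs*, preceded by $-\infty$ and followed by $+\infty$. Given ladders, we compute an approximate equilibrium in which each $I(v)$ is the interval between two consecutive rungs. Let $F_v(t)=\max\Phi_v(t)$, with $F_v(\pm\infty)=\pm(\frac12+\gamma)$.

Initially $f=0$, and each node has the lowest interval of its ladder. To *relabel* a node is to give it the next interval. Flow moves in units of size $\gamma$.

- A node $u\in S$ has supply $1-F_u(I^+(u))$. Any part of this supply beyond $f(u)$ is *free*. The node is *active* if it has free units and $I^+(u)$ is finite.
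- A node $v\in T$ has $(1+F_v(I^+(v)))/\gamma$ *slots*, each of which holds one unit. A slot is *fresh* if it has received a unit since $v$ obtained its current interval.
- An edge $(u,v)$ with $u$ active is *admissible* if $I^+(u)-I^+(v)\ge c(u,v)$.

The round in Figure 1 is repeated until the free supply at the active nodes is less than $\xi k$.

```
Step 1. Find a maximal matching between the free units of active nodes
        and the slots that are not fresh, using admissible edges only.
Step 2. Push each matched unit into its slot. If the slot is occupied,
        return the old unit to the node that sent it.
Step 3. Relabel every node of T all of whose slots are fresh.
Step 4. Relabel every active node that has no admissible edge.
```
Figure 1: One round of *Climb*.

**Lemma 3.5** *Climb runs in $\tilde O(\xi^{-3})$ time. It returns a pseudoflow $f$ with $f(v)\le2$ and a compatible labeling $I$. There are numbers $r(v)\ge0$, with sum at most $\xi k$, such that*

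1. *$e_f(v)\ge F_v(I^-(v))$ if $I^-(v)$ is finite;*
2. *$e_f(v)\le F_v(I^+(v))+r(v)$ if $I^+(v)$ is finite.*

*Proof:* A node of $S$ is relabeled only when it has no admissible edge, and labels only rise. This gives the first compatibility condition. Every unit held by $v\in T$ arrived over an admissible edge while $v$ had its current or its previous interval. This gives the second. Supplies and slot capacities are at most 2.

A node $v\in T$ is relabeled only when it is full, and $f(v)$ never decreases. A node $u\in S$ is relabeled only when $f(u)$ is below its supply, and a push never raises $f(u)$ above its supply. These two facts give property 1. Property 2 holds if $r(v)$ is the free supply at active nodes and zero elsewhere.

It remains to count rounds. At most $2(K+1)k$ flow is pushed in total, so $O(K/\xi)$ rounds push $\xi k/2$ or more. In any other round, at least $\xi k/4$ active nodes have a unit left unmatched in Step 1; call these nodes *blocked*. By maximality, every admissible neighbor of a blocked node is relabeled in Step 3. A node acquires no new admissible edge while its own interval is unchanged, so it is blocked at most $K+1$ times per interval. There are therefore $O(K^2/\xi)$ rounds. ∎

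### 3.3 The Split Procedure

The result of *Climb* need not resemble an equilibrium. By Lemma 3.3, a discrepancy can come only from nodes whose intervals contain their true prices. We cannot recognize these nodes. Instead we make *all* the intervals that occur finer in later runs. By Lemma 3.4, only short values have to be resolved in this way, and so few runs suffice.

Let $H=1/\xi$, and let $\varphi$ be a dictionary of order $\ell$. A *list* is the sequence
$$a+\varphi(j)+\frac{i+1/2}{H+1}-\chi,\qquad j=0,\dots,2^{b(\ell)}-1,$$
where $a$ is a threshold, $1\le i\le H$, and $\chi\in\{0,1\}$. There are at most $6kH$ lists. Their entries, counted with multiplicity, are the *candidates*. Each node gives every candidate a *mass*, initially one.

An *iteration* has three steps.

1. Each node $v$ builds a ladder. From each list, of total mass $\omega$, it takes $K$ *samples*: the entries at which the cumulative mass first reaches $\omega/K,2\omega/K,\dots,\omega$. Each sample represents mass $\omega/K$. The node sorts all its samples by value and selects $K$ of them by the same rule. Their values are the rungs.
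2. *Climb* is run on these ladders and returns $f$ and $I$.
3. In each list, node $v$ doubles the masses strictly between the last sample of value at most $I^-(v)$ and the first sample of value at least $I^+(v)$. If one of these samples does not exist, the doubling extends to that end of the list.

Let $\Omega$ be the total mass at $v$. The samples in the interior of $I(v)$ represent mass at most $\Omega/K$. In a list of mass $\omega$ with $j$ such samples, the doubled entries have mass at most $(j+1)\omega/K$. Hence $\Omega$ grows by a factor of at most $1+2/K=1+\xi$. On the other hand, every candidate in the interior of $I(v)$ is doubled.

We perform $\Lambda=\lceil\xi^{-1}(b(\ell)+\log(6kH))\rceil$ iterations. Comparing the mass of one candidate with the total mass gives the following fact.

$(*)$ *Each candidate lies in the interior of $I(v)$ in at most $3\xi\Lambda$ iterations.*

The masses in a list are constant on each of at most $2\Lambda+1$ ranges of indices. They can therefore be stored and sampled with polynomially many processors. Let $\bar e(v)$ be the average of $e_f(v)$ over the iterations.

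**Lemma 3.6** *For some $\theta\in[0,\xi]$, there is a $\theta$-equilibrium with prices $p$ such that*
$$\sum_v\operatorname{dist}\bigl(\bar e(v),\Phi_v(p(v))\bigr)\le60\,\xi k.$$

*Proof:* For $1\le i\le H$, fix an $i\xi^2$-equilibrium $(p_i,f_i)$. For $\chi\in\{0,1\}$ define
$$p_i^\chi=p_i+\frac{i}{H+1}-\chi.$$
In a given iteration, let $Z_i^\chi=\{v:p_i^\chi(v)\in I(v)\}$.

We first show that these sets are small on average. Fix $\chi$. By Lemma 3.4, $p_i^\chi(v)$ increases with $i$, so the indices $i$ with $v\in Z_i^\chi$ are consecutive. Their number exceeds by at most one the number of $i$ with $v\in Z_i^\chi\cap Z_{i+1}^\chi$.

For each $i<H$ and all but $2\xi k$ nodes, Lemma 3.4 gives a candidate strictly between $p_i^\chi(v)$ and $p_{i+1}^\chi(v)$. By $(*)$, such a node belongs to $Z_i^\chi\cap Z_{i+1}^\chi$ in at most $3\xi\Lambda$ iterations. The sum of $|Z_i^\chi|$ over all $i$ and all iterations is therefore at most
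$$\Lambda k+H\cdot2\xi k\cdot\Lambda+Hk\cdot3\xi\Lambda=6\Lambda k.$$
So for some $i$, the average of $|Z_i^0|+|Z_i^1|$ over the iterations is at most $12\xi k$. Fix this $i$. Put $p=p_i$, $\theta=i\xi^2$, and $\phi(v)=e_{f_i}(v)+\theta\in\Phi_v(p(v))$. Since $p$ and the thresholds are integers,
$$F_v(p_i^0(v))=\max\Phi_v(p(v)),\qquad F_v(p_i^1(v))=\min\Phi_v(p(v)).$$

Consider one iteration. We bound the total amount by which $e_f(v)$ exceeds $\max\Phi_v(p(v))$.

- A node with $I^+(v)<p_i^0(v)$ contributes at most $r(v)$.
- A node of $Z_i^0$ contributes at most 2.
- A node with $I^-(v)>p_i^0(v)$ has $e_f(v)\ge\phi(v)$, and contributes at most $e_f(v)-e_{f_i}(v)$. By Lemma 3.3, applied to $I$ and $p_i^0$, these terms sum to at most $2|Z_i^0|$.

The total is at most $4|Z_i^0|+\xi k$.

Next we bound the total amount by which $e_f(v)$ falls below $\min\Phi_v(p(v))$.

- A node with $I^-(v)>p_i^1(v)$ contributes nothing.
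- A node of $Z_i^1$ contributes at most 2.
- A node with $I^+(v)<p_i^1(v)$ has $\phi(v)-e_f(v)+r(v)\ge0$, and contributes at most this quantity. By Lemma 3.3, applied to $p_i^1$ and $I$, these terms sum to at most $2|Z_i^1|+\theta k+\xi k$.

The total is at most $4|Z_i^1|+2\xi k$.

Distance to an interval is a convex function. Averaging over the iterations gives the bound $48\xi k+3\xi k$. ∎

Procedure *Split* computes $\bar e$ and updates the box as in Figure 2.

```
procedure Split(B, q);
    perform Λ iterations and compute the average excesses ē;
    for all v do
        if ē(v) > γ/2 then        B(v) := [q(v), β(v)]     {v is high}
        else if ē(v) < −γ/2 then  B(v) := [α(v), q(v)]     {v is low}
        else                      B(v) := [q(v), q(v)];
end.
```
Figure 2: The *Split* procedure.

**Theorem 3.7** *Split runs in $\tilde O\bigl(\xi^{-1}b(\ell)(b(\ell)+\xi^{-3})\bigr)$ time and has the following properties.*

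1. *It increases the defect by at most $5\gamma k$. This remains true if some nodes keep their old intervals.*
2. *Suppose that some feasible prices $p^*$ admit a perfect matching of tight edges, that $|p^*-q|\le\rho$, and that $B(v)=[q(v)-2\rho-1,\,q(v)+2\rho+1]$ for all $v$. Then at most $3k/4$ nodes are high and at most $3k/4$ are low.*

*Proof:* Each iteration consists of parallel dictionary evaluations and one call to *Climb*. This gives the time bound. Let $(p,f)$ be the equilibrium of Lemma 3.6, and note that $60\xi=\gamma^2/4$.

For property 1, choose $g(v)\in W_v(p(v))$ with $|e_f(v)-g(v)|\le\gamma+\theta\le2\gamma$. By Lemma 3.2, some state with prices $p$ has error at most $\operatorname{def}(B)+4\gamma k$.

Call $v$ *wrong* if it is high and $p(v)<q(v)$, or low and $p(v)>q(v)$, or neither high nor low and $p(v)\ne q(v)$. A wrong node contributes at least $\gamma/2$ to the sum in Lemma 3.6, so at most $\gamma k/2$ nodes are wrong. At every other node, the new set $W_v(p(v))$ contains the old one. At a wrong node we move $g(v)$ into the new set, which adds at most 2 to the error. This proves property 1.

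For property 2, a node with $p(v)>p^*(v)+\rho$ would have $p(v)>q(v)$, and hence $e_f(v)\ge\gamma-\theta>0$. Comparing $(p,f)$ with $p^*+\rho$ and its perfect matching by Lemma 3.3 shows that no such node exists. Similarly $p\ge p^*-\rho$.

Thus $p(v)$ is in the interior of $B(v)$, and $\Phi_v(p(v))\subseteq[-\gamma,\gamma]$. The numbers $\bar e(v)$ sum to zero. If $j$ nodes are high, Lemma 3.6 gives $j\gamma/2\le(k-j)\gamma+\gamma^2k/4$, and so $j\le3k/4$. The bound for low nodes is symmetric. ∎

To *locate* a node among a set of integers is to apply binary search, using *Split*, until none of these integers lies in the interior of its interval. All nodes can be located simultaneously, each among its own set, with a number of calls logarithmic in the size of the largest set.

## 4 The Assignment Problem

One could try to call *Split* until every interval is a single point. Bisection would need $L$ calls. Searching among dictionary values does not work directly either, because prices are determined only up to translation, and a large set of nodes can drift together away from the dictionary. We therefore use the dictionary to predict *differences* of prices, and we use property 2 of Theorem 3.7 to prevent drift.

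As in [GPV88], there are two stages. The first stage discards $\tilde O(\varepsilon n)$ nodes and finds an optimal matching of the others. Here $\varepsilon\le1/4$ is a parameter. The second stage restores the discarded nodes, one augmenting path at a time.

### 4.1 Groups

Let $N$ be the power of two in $[256n,512n)$. Multiply all weights and dictionaries by $N$.

A *group* is a triple $(M,y,\sigma)$. Here $M$ is a matching, whose node set we denote by $A$; the function $y$ gives integer prices on $A$; and $\sigma\ge1$ is a power of two. We require
$$c_y\ge-\sigma\ \text{ on the edges of }G[A],\qquad c_y\le\sigma\ \text{ on }M.$$
The group is *finished* if $\sigma=1$. In that case $M$ is within $n$ of the minimum weight in $G[A]$. It is then optimal, because all weights are multiples of $N$.

An edge of $G[A]$ is *live* if $c_y\le2N\sigma$. We shall see that prices never again move by more than $N\sigma$, so the other edges cannot become negative. The following procedure keeps the live graph of each group shallow.

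**Lemma 4.1** *There is a procedure Decompose that, in $\tilde O(1/\varepsilon)$ time, discards some matched pairs of a group and divides the others into groups with the same $y$ and $\sigma$, so that:*

1. *no live edge joins two different new groups;*
2. *any two nodes of a new group are joined by a path of at most $h=O(\varepsilon^{-1}\log^3n)$ live edges of the old group;*
3. *the number of discarded nodes is at most $4\varepsilon$ times the number of nodes placed in groups of at most half the old size.*

*Proof:* Contract the edges of $M$ in the live graph. We first recall the clustering of [RG20]. Give the nodes distinct names of $w=O(\log n)$ bits, and process the bits in order. In one step for bit $i$, each node whose name has a 1 in that bit applies to a neighboring name with a 0 there, if there is one. If the number of applicants to a name exceeds $\varepsilon/w$ times the number of its holders, the applicants adopt it. Otherwise they are deleted.

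A name that fails to grow has no neighbors with a 1 afterwards. Hence $O(\varepsilon^{-1}w\log n)$ steps make adjacent nodes agree in bit $i$, and they delete at most an $\varepsilon/w$ fraction of the nodes. Agreement in earlier bits is preserved. At the end, the classes of equal names are pairwise nonadjacent. A name travels at most one edge per step, so the members of a class are at distance $O(\varepsilon^{-1}\log^3n)$.

If no class has more than half of the nodes, return the classes. Otherwise, go back to the whole graph and grow a ball around the large class, until the next layer has at most an $\varepsilon$ fraction of the nodes outside the ball. This takes $O(\varepsilon^{-1}\log n)$ layers. Make the ball a group, discard the layer, and apply the clustering to the remaining nodes. At most a $2\varepsilon$ fraction of the nodes outside the ball is discarded, which gives property 3. ∎

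### 4.2 Advancing a Group

Procedure *Advance* takes an unfinished group with $k$ nodes and an integer guess $q$ with $|q-y|\le20n\sigma$. It passes directly to a scale $\tau$ at which the guess fails for about $\varepsilon k$ nodes. Nodes for which the guess fails at a larger scale are either brought to the same precision or *deferred*. A deferred set is small enough to be solved later by augmenting paths.

Given a box and $\tau$, an edge is *slack* if $c_p\ge\tau$ for all $p$ in the box. It is *violated* if $c_p<0$ for all $p$ in the box. Otherwise it is *open*. The *critical values* of an edge $(u,v)$ of weight $c$ are
$$\alpha(v)+c-\tau\ \text{ and }\ \beta(v)+c+1\quad\text{for }u,\qquad\quad\alpha(u)-c-1\ \text{ and }\ \beta(u)-c+\tau\quad\text{for }v.$$
Suppose that one endpoint has been located among its critical values and the edge is open. Then the interval of that endpoint lies between the two values. Its length therefore exceeds that of the other endpoint's interval by at most $\tau+1$.

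The procedure is shown in Figure 3. Every call to *Split* is made on all of $G[A]$. A node that is not being located is given an arbitrary query and keeps its interval.

```
Step 1. Let ρ = max|q − y| + 2nσ and B(v) = [q(v) − 2ρ − 1, q(v) + 2ρ + 1].
        Call Split(B, q).
Step 2. Locate each v among the numbers q(v) ± 2^j, j ≥ 0.
        Let t(v) be the distance from q(v) to B(v).
        Let τ be the largest power of two such that τ > N³ and at least
        εk nodes have t(v) ≥ τ. If there is none, let τ = N³.
        Let X = {v : t(v) ≥ 2τ} and Y = A − X.
Step 3. Locate each node of X among the critical values of its edges to Y.
        Let O be the set of nodes of X that have an open edge to Y.
        If |O| > ε|X|, move O from X to Y and repeat Step 3.
        Otherwise discard O.
Step 4. Let σ' = τ/N³. Bisect the intervals of the nodes of Y until their
        lengths are at most σ'.
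Step 5. Discard the endpoints of a maximal matching of violated edges.
Step 6. Let y'(v) = α(v) on Y. Let M' be a maximum matching among the edges
        of G[Y] of reduced cost at most σ' under y'. Discard the nodes
        of Y that it misses.
Return the group (M', y', σ') and the deferred set X with its intervals.
```
Figure 3: The *Advance* procedure. Discarded nodes are removed from $X$ and $Y$.

**Lemma 4.2** *Advance makes at most $R=\tilde O(1/\varepsilon)$ calls to Split, and its output has the following properties.*

1. *$(M',y',\sigma')$ is a group, and $\sigma'\le\sigma/2$. Every interval lies within $65n\sigma$ of $y$.*
2. *$|X|<\varepsilon k$, and every edge between $X$ and the new group is slack.*
3. *In $\tilde O(\varepsilon k+1)$ further time, one can find a matching in $G[X]$, together with prices in the box that are feasible on its nodes and make its edges tight.*
4. *The number of nodes discarded, or missed by the matching of property 3, is $O(R\gamma k+\varepsilon k')$, where $k'$ is the number of nodes of $A$ outside the new group.*

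*Proof:* Step 2 makes $\tilde O(1)$ calls. Afterwards $|X|<\varepsilon k$ by the choice of $\tau$, and the intervals in $Y$ have length at most $2\tau$.

Each repetition of Step 3 shrinks $X$ by a factor $1-\varepsilon$. So there are $O(\varepsilon^{-1}\log n)$ repetitions, and at most $k$, each with $O(\log n)$ calls. A repetition increases the largest length in $Y$ by at most $\tau+1$. Thus these lengths stay below $N\tau$, and Step 4 makes $O(\log n)$ calls.

Since $2\rho+1\le45n\sigma$, every interval is within $65n\sigma$ of $y$, and $\tau\le\max(N^3,45n\sigma)$. Hence $\sigma'\le\sigma/2$. No violated edge survives Step 5, so $c_{y'}\ge-\sigma'$ on $G[Y]$. No open edge between $X$ and $Y$ survives Step 3. This proves properties 1 and 2.

We next show that the box of Step 1 has defect zero. Let $M^*$ be an optimal perfect matching of $G[A]$. Its total reduced cost under $y$ is at most $k\sigma/2$, and each of its edges has reduced cost at least $-\sigma$. So every subset of $M^*$ has reduced cost at most $k\sigma$.

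Form a digraph with an arc of length $c_y(e)$ from $S$ to $T$ for every edge $e$, and a reverse arc of length $-c_y(e)$ for every $e\in M^*$. It has no negative cycle, and its simple paths have length at least $-2n\sigma$. Add to $y(v)$ the smallest length of a path starting at $v$, allowing the empty path. The resulting prices $p^*$ are feasible, make $M^*$ tight, and satisfy $|p^*-y|\le2n\sigma$. Thus $|p^*-q|\le\rho$ and the defect is zero. Moreover, property 2 of Theorem 3.7 applies to the call in Step 1.

The final box therefore has defect $d\le5R\gamma k$. Take a state of error $d$, with prices $p$, and let $M_0$ be the matching given by Lemma 3.1. Each violated edge has an endpoint whose price is outside its interval, and there are at most $2d$ such nodes. Hence Step 5 discards at most $4d$ nodes. Step 3 discards at most $\varepsilon k'$.

An edge of $M_0$ is not slack, so it does not join $X$ to $Y$. Consequently the restrictions of $M_0$ to $X$ and to $Y$ miss at most $d'=O(d+\varepsilon k')$ nodes of these sets. The edges of $M_0$ in $Y$ have $c_{y'}\le\sigma'$, so Step 6 discards at most $d'$ nodes.

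To solve $X$, first restrict it to the nodes covered by a maximum matching of $G[X]$. This loses at most $d'$ nodes. On the restricted set, $p$ and $M_0$ show that the box has defect $O(d')$. Compute an equilibrium for $\gamma=\theta=0$ exactly, by successive shortest paths in the network of Section 3.1. Start with $f=0$, any feasible prices, and the arcs to $z$ at the bounds dictated by these prices. The imbalances are then multiples of $1/2$ with total $O(|X|)$, so $O(|X|)$ augmentations suffice.

By Lemmas 3.2 and 3.1, the resulting prices admit a matching of tight edges, on nodes priced inside the box, that misses $O(d')$ nodes. A maximum matching computation finds one. This proves properties 3 and 4. ∎

### 4.3 Choosing the Guess

Consider an unfinished group returned by *Decompose*, and let $\varphi$ be a dictionary of order $h$. For an ordered pair $(x,x')$ of its nodes, not necessarily distinct, the *range* of the pair is the interval of radius $N^2\sigma$ around $y(x)-y(x')$.

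The range contains a value of $\varphi$. Indeed, take a simple path of at most $h$ live edges between the two nodes. The alternating sum of its weights differs from $y(x)-y(x')$ by at most $2nN\sigma$.

Thus the indices that $\varphi$ maps into the range form a nonempty interval, which can be found by binary search. Let $\mu(x,x')$ be the value of $\varphi$ at the middle index. Call the pair *far* if $|\mu(x,x')-y(x)+y(x')|>20n\sigma$.

We try $k+1$ guesses in parallel. One is $q=y$. The others correspond to the nodes $r$ of the group:
$$q_r(x)=\begin{cases}y(x)&\text{if }(x,r)\text{ is far},\\ y(r)+\mu(x,r)&\text{otherwise.}\end{cases}$$
A run of *Advance* *spends* the pair $(x,x')$ if one of the two nodes is outside the new group, or if $\mu(x,x')$ is outside the new range of the pair. The latter condition says that
$$|\mu(x,x')-y'(x)+y'(x')|>N^2\sigma'=\tau/N.$$

**Lemma 4.3** *Either some run returns a finished group, or some run spends at least $\varepsilon k^2/50$ pairs.*

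*Proof:* Suppose not. Then every run has $\tau>N^3$, and so has at least $\varepsilon k$ nodes with $t(x)\ge\tau$.

In the run with $q=y$ we have $|y'-y|\le5n\sigma$ and $\tau\le5n\sigma$. This run spends every far pair, so there are fewer than $\varepsilon k^2/50$ far pairs. Call $r$ *good* if $(x,r)$ is far for at most $\varepsilon k/25$ nodes $x$. At least $k/2$ nodes are good.

Consider the run for a good node $r$, and let $\tau_r$ be its scale. Suppose that the interval of $x$ lies at least $\tau_r$ above $q_r(x)$. By property 2 of Theorem 3.7, at least $k/4$ nodes $x'$ have intervals that lie at or below $q_r(x')$. The symmetric statement holds if the interval of $x$ lies below $q_r(x)$. Hence there are at least $\varepsilon k^2/4$ pairs $(x,x')$ such that
$$|p(x)-p(x')-q_r(x)+q_r(x')|\ge\tau_r$$
for all $p$ in the final box.

Omit the pairs spent by this run, and the pairs for which $(x,r)$ or $(x',r)$ is far. At least $(\frac14-\frac1{50}-\frac2{25})\varepsilon k^2=\frac3{20}\varepsilon k^2$ pairs remain. For each of them, taking $p=y'$ gives
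$$|\mu(x,x')-\mu(x,r)+\mu(x',r)|\ge\tau_r-\tau_r/N\ge\tau_r/2.\tag{1}$$
Thus (1) holds for at least $\frac3{40}\varepsilon k^3$ triples $(x,x',r)$ with $r$ good.

Now consider the run, among those for good nodes, with the smallest scale $\tau$. For each of these triples it spends one of the pairs $(x,x')$, $(x,r)$, $(x',r)$, since otherwise the left side of (1) would be at most $3\tau/N$. A pair occurs in at most $3k$ triples. So this run spends at least $\varepsilon k^2/40$ pairs, a contradiction. ∎

### 4.4 The Algorithm

The complete algorithm appears in Figure 4. We call an execution of its main loop a *phase*.

```
procedure Assign(G, c);
    [first stage]
    form one group from any perfect matching, with y = 0 and σ ≥ max|c|;
    while there is an unfinished group do begin
        apply Decompose to every unfinished group;
        for all unfinished groups do begin
            run Advance with each of the k + 1 guesses;
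            adopt a run that returns a finished group, if there is one,
                and otherwise a run that spends the most pairs;
        end;
    end;
    solve all deferred sets in parallel, as in Lemma 4.2;
    M := the union of the matchings of finished groups and deferred sets;

    [second stage]
    while M is not perfect do augment M along a shortest path;
    return M;
end.
```
Figure 4: High-level description of the assignment algorithm.

**Lemma 4.4** *There are at most $P=O(\varepsilon^{-1}b(h)\log n)$ phases.*

*Proof:* A phase moves the center of a range by at most $130n\sigma$ and at least halves its radius $N^2\sigma$. So the successive ranges of a pair are nested. When a pair is spent, either its nodes cease to share a group, or the number of dictionary indices in its range is at least halved. That number is positive whenever *Advance* is applied to a group containing the pair. Hence each pair is spent $O(b(h))$ times.

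Follow the groups that contain a given node, starting from a group of size $k$. As long as the size exceeds $k/2$, each phase that does not finish the group spends at least $\varepsilon k^2/200$ of the original $k^2$ pairs, by Lemma 4.3. The size is therefore halved within $O(b(h)/\varepsilon)$ phases. ∎

The bounds $P$ and $R$ do not depend on $\gamma$. We take $\gamma$ to be the largest power of two not exceeding $\varepsilon/(PR)$.

**Lemma 4.5** *After the first stage, $M$ misses $O(\varepsilon n\log n)$ nodes and is a minimum-weight perfect matching of the nodes that it covers.*

*Proof:* The group of a node is halved at most $\log n$ times, so *Decompose* discards at most $4\varepsilon n\log n$ nodes. The numbers $k'$ of Lemma 4.2 sum to at most $n$ over the adopted runs. All other losses therefore amount to $O(PR\gamma n+\varepsilon n)=O(\varepsilon n)$.

Give each covered node the price from its finished group or deferred set. We claim that if the node once belonged to a group with parameters $y$ and $\sigma$, then this price is within $N\sigma$ of $y$. This follows by backward induction, because $65n\sigma+N\sigma'\le N\sigma$.

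Consider an edge between two covered nodes.

- If *Decompose* separated its endpoints, then the edge was not live. By the claim, its final reduced cost is positive.
- If *Advance* separated them, then the edge was slack. The deferred endpoint ends inside its interval, and the other endpoint ends within $N\sigma'\le\tau$ of its interval. The final reduced cost is nonnegative.
- Otherwise both endpoints lie in one finished group or one deferred set, and the reduced cost is at least $-1$.

The edges of $M$ have reduced cost at most 1. So $M$ and the final prices form a finished group, and $M$ is optimal. ∎

**Theorem 4.6** *The assignment problem can be solved deterministically, with polynomially many processors,*

1. *in $\tilde O(n^{59/60}s^{17/60})$ time if the weights are $s$-sparse;*
2. *in $\tilde O(n^{134/135}C^{58/135})$ time if the objective is lexicographic and each criterion has integer weights in $[-C,C]$.*

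*Proof:* By Lemma 4.5, one shortest-path computation gives feasible prices on the covered nodes for which $M$ is tight. They stay feasible if the missed nodes of $S$ get sufficiently low prices and those of $T$ sufficiently high ones. From this point the Hungarian method reaches an optimal perfect matching in $O(\varepsilon n\log n)$ augmentations. So the second stage takes $\tilde O(\varepsilon n)$ time, and so do the deferred sets.

By Lemmas 2.2 and 2.3, $b(j)=\tilde O(sj^a)$, where $a=1$ in the first case, and $a=2$ and $s=C^2$ in the second. Since $h$ and $R$ are $\tilde O(1/\varepsilon)$,
$$PR=\tilde O(s\,\varepsilon^{-a-2}),\qquad1/\gamma=\tilde O(s\,\varepsilon^{-a-3}).$$
We have $\ell=O(\gamma^{-6})$, so one call to *Split* takes $\tilde O(s^2\gamma^{-12a-2})$ time by Theorem 3.7. The $PR$ successive calls take $\tilde O(s^{17}\varepsilon^{-59})$ time if $a=1$, and $\tilde O(s^{29}\varepsilon^{-134})$ time if $a=2$.

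Choose $\varepsilon=(s^{17}/n)^{1/60}$ in the first case and $\varepsilon=(s^{29}/n)^{1/135}$ in the second. If this exceeds $1/4$, the Hungarian method alone meets the claimed bound. Otherwise the calls to *Split* take $\tilde O(\varepsilon n)$ time. The rest of a phase takes $\tilde O(n^{2/3}+b(h)^2+1/\varepsilon)$ time, and $P$ times this amount is also $\tilde O(\varepsilon n)$. All parameters are polynomially bounded, and hence so is the number of processors. ∎

## 5 Related Problems

**Floating-point input** If exponents are written in binary, $L$ may be exponential in the input size. We reduce it as follows. Sort the exponents $j$ of all terms $\pm2^j$ in the weights, subtract the smallest from all of them, and shorten every gap longer than $\lceil\log(ns)\rceil+1$ to that length.

The difference between the weights of two perfect matchings has at most $ns$ terms. Divide these terms into blocks at the shortened gaps. Both before and after the change, the sign of the difference is the sign of the highest block with nonzero sum. The optimal matchings are therefore unchanged, and now $L=O(ms\log(ns))$.

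**Theorem 5.1** *For floating-point weights with $s$-bit mantissas and exponents of polynomially many bits, an exact minimum-weight perfect matching can be found in $O(n^{59/60}s^{17/60}\log^{O(1)}(ns))$ time with polynomially many processors.*

A maximum-weight matching problem reduces to the assignment problem by negating the weights, adding a mirror copy of the graph with zero weights, and joining each node to its copy by an edge of weight zero. Rank-maximal matching is the case in which the weights are suitably spaced powers of two. It can therefore be solved in $\tilde O(n^{59/60})$ time, whatever the number of ranks.

*Remark:* Arbitrary real weights can be rounded to $s$ significant bits. The algorithm then returns a matching that is exactly optimal after each weight has been changed by a *relative* error of at most $2^{1-s}$. In comparison, $s$ bits of scaling give an error proportional to the largest weight.

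**Zero-one flows** Consider a network with $m$ arcs of capacity one and integer supplies $d(v)$. We use the standard reduction. Let $S$ be the set of arcs, and let $T$ contain $\operatorname{outdeg}(v)-d(v)$ copies of each node $v$. Join each arc to the copies of its tail with weight zero, and to the copies of its head with weight equal to its cost. The arcs matched to their heads in a perfect matching form a feasible flow of the same cost, and every integral feasible flow arises in this way. The graph has $2m$ nodes.

**Theorem 5.2** *A minimum-cost flow in a network with $m$ arcs of unit capacity can be found with polynomially many processors in $\tilde O(m^{59/60}s^{17/60})$ time if the costs are $s$-sparse. For lexicographic costs with integer entries in $[-C,C]$, the time is $\tilde O(m^{134/135}C^{58/135})$.*

**Arbitrary weights** The obvious dictionary of Section 2 is too expensive for a PRAM, but it can be evaluated in little space.

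**Theorem 5.3** *The assignment problem with arbitrary $L$-bit integer weights can be solved deterministically in $O(n^{59/60}\log^{O(1)}(nL))$ bits of work space.*

*Proof:* A sum of order $h$ is specified by $h$ choices among $2m+1$ terms. Let $\varphi$ list these sums in sorted order, repeating the largest one as needed. Then $b(h)=O(h\log n)$. Any bit of $\varphi(j)$ can be computed in $O(b(h)+\log(nL))$ space, by enumerating the sums and computing the rank of each by counting.

Run the algorithm with this dictionary, and charge time $b$ for one evaluation of a dictionary of length $b$. The analysis of Theorem 4.6, with $a=s=1$, gives a total charge of $\tilde O(n^{59/60})$.

Now simulate the parallel computation by recomputing each bit of a configuration, whenever it is needed, from the preceding configuration [Bor77]. An ordinary step adds $\tilde O(1)$ space to this recursion, and a dictionary evaluation adds $\tilde O(b)$. The space is thus within a polylogarithmic factor of the total charge. ∎
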